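\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[comma,authoryear]{natbib}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\dis}{\mathcal D}
\newcommand{\um}{u_{max}}
\newcommand{\vpI}{\varphi_I}
\newcommand{\vpV}{\varphi_V}
\newcommand{\vpU}{\varphi_U}
\newcommand{\vpmax}{\overline{\varphi}}
\newcommand{\ind}{\mathbf 1}

\title{A short proof of the vaccination equilibrium theorem\\ in a SIR model\\[1ex]
\large with limited capacity and no discounting,\\ or unlimited capacity and any discount rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When vaccination is voluntary, each person weighs the cost of the vaccine against a risk that depends on the choices of everybody else. Laguzet and Turinici showed that in a Susceptible-Infected-Recovered (SIR) model this game has exactly one Nash equilibrium, which they described, provided that there is no discounting or that the vaccination capacity is unlimited. We give a short, self-contained proof of their theorem in all these cases. As a function of the probability that an unvaccinated individual has been infected, the size of the Infected class is bounded by an explicit concave function, with equality once vaccination has stopped. This inequality replaces the derivatives of the final size and the partial differential equation used in the original proof. Existence and uniqueness are obtained together. Discounting combined with a limited capacity is not treated.
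\end{abstract}

\section{Introduction}\label{sec:intro}

A vaccine also protects those who refuse it. The incentive to vaccinate therefore weakens as a campaign succeeds, and one may ask whether self-interested choices can be consistent with the epidemic that they produce.

The conflict between individual and collective interest was studied by \citet{fine} and, in the language of games, by \citet{bauch}. For a single SIR outbreak the date of vaccination is part of the decision, and the equilibrium was analyzed by \citet{francis}. Later \citet{LT} gave each individual an explicit cost and a random vaccination date. Their main result (Theorems~3, 4 and~5 of the arXiv version, whose numbering we use) is the existence, uniqueness and description of the equilibrium in three settings: limited capacity without discounting, unlimited capacity without discounting, and unlimited capacity with discounting. Existence in the remaining setting was obtained by \citet{LTY}.

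Subsequent works consider neighboring models. \citet{doncel} find a unique equilibrium of threshold type when each player controls a bounded vaccination rate. \citet{liu} add several groups and a choice of contact level on a finite horizon, and work with value functions and a fixed point argument.

We prove the theorem of \citet{LT} in its three settings, using only calculus and basic facts on ordinary differential equations. From that paper we keep the model, the excess cost $g$ and the level $I^*$ at which $g'$ changes sign; what we need about them is proved again. The reduction of the unvaccinated epidemic to a scalar equation is due to \citet{KM}, and the use of accumulated exposure as a clock is familiar from \citet{sellke}. Comparison arguments for vaccinated epidemics are used, for a planner's problem, by \citet{almeida}. Our contribution is to show that the scalar reduction, which survives as an inequality under any vaccination policy, is enough to solve the game.

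\subsection{The model}\label{sec:model}

Fix rates $\beta,\gamma>0$, a cost of vaccination $r_V>0$, a cost of infection $r_I>0$, a discount rate $\dis\ge0$ and a capacity $\um\in(0,\infty]$. Write $r=r_V/r_I$ and $\rho=\gamma/\beta$. The proportions of susceptible and infected people follow
\begin{equation}\label{eq:sir}
dS=-\beta SI\,dt-dU,\qquad dI=\beta(S-\rho)I\,dt,
\end{equation}
starting at time $0^-$ from a point $(S_0,I_0)$ of $\Omega=\{(S,I): S,I>0,\ S+I<1\}$. A \emph{societal policy} is a nondecreasing, right-continuous function $U$ with $U(0^-)=0$ that keeps $S\ge0$. It may have jumps if $\um=\infty$; otherwise we require $dU\le\um\,dt$. An individual who never vaccinates is infected before time $t$ with probability $\vpI(t)=1-\exp(-\beta\int_0^tI)$.

An \emph{individual strategy} is the distribution function $\vpV$ of a vaccination date in $[0,\infty]$, the date $\infty$ meaning never. If $\um<\infty$ we require that $\vpV(0)=0$ and that, as long as $S>0$, the function $\vpV$ be locally absolutely continuous with
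\begin{equation}\label{eq:constraint}
\vpV'\le\frac{\um}{S}\,(1-\vpV)\quad\text{almost everywhere.}
\end{equation}
The costs of a finite date $t$ and of the date $\infty$ are
\begin{equation}\label{eq:cost}
J(t)=r_I\int_0^te^{-\dis a}\,d\vpI(a)+r_Ve^{-\dis t}\bigl(1-\vpI(t)\bigr),\qquad
J(\infty)=r_I\int_0^\infty e^{-\dis a}\,d\vpI(a).
\end{equation}
A strategy is \emph{optimal} against $U$ if it minimizes the expectation of $J$, the epidemic being held fixed.

A policy and a strategy are compatible when $dU=S\,d\vpV/(1-\vpV)$, where $S$ and $\vpV$ are read as left limits at a jump. By~\eqref{eq:sir} we have $d\bigl(S/(1-\vpI)\bigr)=-dU/(1-\vpI)$, so this relation integrates to $\vpV=\vpU$, where
\begin{equation}\label{eq:compat}
S=S_0(1-\vpI)(1-\vpU),\qquad\text{equivalently}\qquad dU=S_0(1-\vpI)\,d\vpU .
\end{equation}
If $\um<\infty$, then $\vpU$ is continuous and satisfies~\eqref{eq:constraint}, with equality exactly where $U'=\um$. The policy $U$ is an \emph{equilibrium} if $\vpU$ is optimal against $U$.

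\subsection{Questions regarding the proof}\label{sec:questions}

Consider an individual who is susceptible at time $t$ and never vaccinates. The probability of infection within the next $a$ units of time, and the discounted \emph{remaining risk}, are
\begin{equation}\label{eq:risk}
p_t(a)=1-\exp\Bigl(-\beta\int_t^{t+a}I\Bigr),\qquad q(t)=\int_0^\infty e^{-\dis a}\,dp_t(a).
\end{equation}
For $s\ge0$ and $i>0$, let $Q(s,i)$ be the value of $q(0)$ in the unvaccinated epidemic that starts from $(s,i)$. Thus $q(t)=Q(S(t),I(t))$ if nobody vaccinates after $t$. In the notation of \citet{LT}, $sQ(s,i)$ is the final size $\zeta(s,i)$ when $\dis=0$ and its discounted version $\zeta_d(s,i)$ when $\dis>0$.

The difficulty is that decisions depend on $q$, which depends on later decisions. We remove this circularity with the bound
\begin{equation}\label{eq:key}
I(t+a)\le I(t)+S(t)\,p_t(a)+\rho\ln\bigl(1-p_t(a)\bigr).
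\end{equation}
It holds for every policy, and it is an equality if nobody vaccinates after $t$ (Appendix~\ref{app:risk}).

When $r\ge1$ nobody vaccinates (Appendix~\ref{app:individual}). The next two sections describe the results for $r<1$. The formal statements and all proofs are in the Appendices.

\section{Description of the results: the undiscounted case}\label{sec:undiscounted}

In this section $\dis=0$.

\subsection{The individual facing a given epidemic}

The remaining risk decreases with time. With limited capacity, the individual seeks the vaccine at the highest allowed rate while $q>r$ and then stops. With unlimited capacity, the only dates that can be optimal are $0$ and $\infty$, and the choice is made by comparing $q(0)$ with $r$ (Lemma~\ref{lem:individual}).

\subsection{The equilibrium}

Replacing $p_t(a)$ by $r$ on the right of~\eqref{eq:key} gives the affine function
\begin{equation}\label{eq:L}
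L(S,I)=I+rS+\rho\ln(1-r).
\end{equation}
It bounds the size of the Infected class at the moment when the probability $p_t$ reaches $r$. If $L\le0$ that moment never comes, whatever the others do, and the vaccine is not worth its cost. If $L>0$ and vaccination stops, the remaining risk exceeds $r$, so anyone still susceptible wants the vaccine.

Hence the equilibrium campaign starts at once and runs at full capacity until $L\le0$ or $S=0$ (Theorems~\ref{thm:limited} and~\ref{thm:unlimited}). Each individual thus decides as if nobody were to vaccinate later. This resembles the optimality of myopic behavior found by \citet{leahy} for irreversible investment.

\section{Description of the results: the discounted case}\label{sec:discounted}

Now $\dis>0$ and $\um=\infty$. A short delay of the vaccination is profitable when $I$ is below the level
\begin{equation}\label{eq:Istar}
I^*=\frac{r\dis}{\beta(1-r)}.
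\end{equation}
Under any policy the epidemic has a single peak. It follows that the only finite date that can be optimal is the first time at which $I\ge I^*$. In equilibrium nobody vaccinates earlier, so this date can be read from the unvaccinated epidemic. The only unknown left is the number of people who vaccinate then. The equality case of~\eqref{eq:key} shows that the remaining risk decreases continuously and strictly with this number, which determines it (Theorem~\ref{thm:unlimited}). The case $\dis=0$, $\um=\infty$ is covered by the same argument, with $I^*=0$.

According to the initial point, vaccination is immediate, delayed or absent. Corollary~\ref{cor:regions} identifies the three regions.

\section{Discussion and conclusions}\label{sec:discussion}

The only earlier proof of the complete statement that we know is the original one. Three parts of it are no longer needed.

First, with limited capacity, \citet{LT} show that $\zeta/S$ decreases along the vaccinating trajectory. They differentiate the implicit function $\zeta$, with formulas and bounds taken from \citet{LTglobal}, and make a second such computation for unlimited capacity. Here $\zeta$ is never differentiated. Inequality~\eqref{eq:key} forces the campaign to end the first time that $L\le0$, so later crossings of the line need not be studied.

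Second, with discounting, they locate the curve $\zeta_d=rS$ by a limit $S\to0$, a partial differential equation for $\zeta_d$ and a tangency computation. Here we only use that the right side of one scalar differential equation increases with a parameter.

Third, they verify the discounted equilibrium region by region and refer to the undiscounted arguments for its uniqueness. Here one equivalence gives existence and uniqueness for $\um=\infty$, every $\dis\ge0$ and every initial point, including the boundaries between regions.

The method has a limitation. When $\dis>0$ and $\um<\infty$, people may start to queue before $I$ reaches $I^*$, so the opening date of the campaign becomes a second unknown. This case lies outside the theorem of \citet{LT} and we make no claim about it. Nor do we revisit their comparison with the societal optimum or their application to influenza.

\appendix

\section{On the remaining risk of infection}\label{app:risk}

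The following facts are immediate from~\eqref{eq:sir}, for every policy. The function $I$ is continuous and positive. The function $S$ decreases strictly for as long as it is positive. The sum $S+I$ decreases, and $\gamma\int_0^\infty I\le S_0+I_0$. In particular $q<1$, and when $\dis=0$ the risk $q(t)=1-\exp(-\beta\int_t^\infty I)$ is continuous and decreases strictly to $0$.

\begin{lemma}\label{lem:risk}
Let $r<1$.
\begin{enumerate}[a/]
\item If $\dis=0$ then, under any policy, $q(t)>r$ implies $L(S(t),I(t))>0$.
\item If $\dis=0$ then $Q-r$ and $L$ have the same sign (positive, zero or negative).
\item If $\dis>0$ then $Q(s,i)$ is continuous and strictly increasing in $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $t$ and write $(s,i)=(S(t),I(t))$, $p=p_t$ and $\ell(x)=i+sx+\rho\ln(1-x)$. By~\eqref{eq:risk}, $p'=\beta(1-p)I(t+a)$. By~\eqref{eq:compat}, $S(t+a)\le s(1-p)$. Therefore, for almost every $a$,
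\[
\frac{d}{da}I(t+a)=\frac{S(t+a)-\rho}{1-p}\,p'\le\Bigl(s-\frac{\rho}{1-p}\Bigr)p'=\frac{d}{da}\,\ell(p).
\]
Integration gives $I(t+a)\le\ell(p(a))$, which is~\eqref{eq:key}. If nobody vaccinates after $t$ these are equalities, and
\begin{equation}\label{eq:scalar}
p'=\beta(1-p)\,\ell(p),\qquad p(0)=0.
\end{equation}

\noindent{\bf Item a/} If $q(t)=p(\infty)>r$, then $p(a)=r$ for some $a$. Hence $L(s,i)=\ell(r)\ge I(t+a)>0$.

\smallskip\noindent{\bf Item b/} The function $\ell$ is concave, with $\ell(0)>0$ and $\ell(1^-)=-\infty$. So it has a single zero $z\in(0,1)$, and $\ell(r)$ has the sign of $z-r$. The solution of~\eqref{eq:scalar} increases to $z$, that is, $Q(s,i)=z$.

\smallskip\noindent{\bf Item c/} The solution of~\eqref{eq:scalar} depends continuously on the parameter $s$. It reaches a level $y\in(0,z)$ at the time $\int_0^y dx/\bigl(\beta(1-x)\ell(x)\bigr)$, which decreases strictly when $s$ increases. So $p(a)$ is continuous and strictly increasing in $s$ for each $a>0$. Integration by parts gives $Q(s,i)=\dis\int_0^\infty e^{-\dis a}p(a)\,da$, and the claim follows since $0\le p\le1$.
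\end{proof}

\section{Individual optimal strategies}\label{app:individual}

Fix a policy and put $w(t)=e^{-\dis t}(1-\vpI(t))$. By~\eqref{eq:cost} and~\eqref{eq:risk}, the individual minimizes $\int_{[0,\infty)}g\,d\vpV$, where
\begin{equation}\label{eq:g}
g(t)=\frac{J(t)-J(\infty)}{r_I}=r\,w(t)-\int_t^\infty\beta Iw=w(t)\bigl(r-q(t)\bigr).
\end{equation}
If $r\ge1$ then $g>0$. Never vaccinating is then the only optimal strategy against any policy, and $U=0$ is the unique equilibrium. \emph{From now on $r<1$.} Since $w'=-(\dis+\beta I)w$,
\begin{equation}\label{eq:gprime}
g'=\beta(1-r)\,w\,(I-I^*),\qquad \lim_{t\to\infty}g(t)=r\,w(\infty)\ge0 .
\end{equation}

\begin{lemma}\label{lem:individual}
Let $r<1$ and let $U$ be any policy.
\begin{enumerate}[a/]
\item Suppose $\um<\infty$ and $\dis=0$. Let $\theta$ be the first time at which $q\le r$. Put $\vpmax(t)=1-\exp(-\int_0^t\um/S)$ if $S(t)>0$ and $\vpmax(t)=1$ otherwise. The unique optimal strategy is $\vpV(t)=\vpmax(\min\{t,\theta\})$.
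\item Suppose $\um=\infty$. Let $\tau\in[0,\infty]$ be the first time at which $I\ge I^*$. If $\tau=\infty$, the unique optimal strategy is $\vpV=0$. Otherwise the optimal strategies are $d\vpV=\eta\,\delta_\tau$, where $\eta=1$ if $q(\tau)>r$, $\eta=0$ if $q(\tau)<r$, and $\eta\in[0,1]$ is arbitrary if $q(\tau)=r$.
\end{enumerate}
\end{lemma}

\begin{proof}
\noindent{\bf Case a/} Integrating~\eqref{eq:constraint} shows that $\vpV\le\vpmax$ for every strategy. In particular $\vpU\le\vpmax\le1$, so $\vpmax$ is continuous even at the time when $S$ vanishes, where $\vpU$ tends to $1$. Either $\theta=0$ or $g(\theta)=0$, so integration by parts on $[0,\theta]$ leaves no boundary term:
\[
\int_{[0,\infty)} g\,d\vpV=-\int_0^\theta g'\,\vpV\,dt+\int_{(\theta,\infty)}g\,d\vpV .
\]
Here $g'>0$ because $I^*=0$, and $g>0$ after $\theta$. The first term is smallest exactly when $\vpV=\vpmax$ on $[0,\theta]$, and the second exactly when $\vpV$ is constant from $\theta$ on. Only the stated strategy does both.

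\smallskip\noindent{\bf Case b/} If $\tau=\infty$, then by~\eqref{eq:gprime} $g$ decreases strictly to a nonnegative limit, so $g>0$. Let $\tau<\infty$. Since $S-\rho$ is nonincreasing and vanishes at most once, $I$ first increases strictly (possibly for no time) and then decreases strictly. Thus $\{I\ge I^*\}$ is an interval with endpoints $\tau\le\sigma\le\infty$, and $I>I^*$ in its interior. By~\eqref{eq:gprime}, $g$ decreases strictly before $\tau$, increases strictly between $\tau$ and $\sigma$, and after $\sigma$ decreases strictly to a nonnegative limit. Hence
\[
g(t)>\min\{g(\tau),0\}\qquad\text{for every finite }t\ne\tau .
\]
Only the dates $\tau$ and $\infty$ can therefore carry mass, and~\eqref{eq:g} decides between them.
\end{proof}

\section{Equilibrium strategies}\label{app:equilibrium}

\begin{theorem}[Case $\um<\infty$, $\dis=0$]\label{thm:limited}
If $r\ge1$ the unique equilibrium is $U=0$. If $r<1$, let $T_*\le S_0/\um$ be the first time at which the solution of~\eqref{eq:sir} with $dU=\um\,dt$ satisfies $L(S,I)\le0$ or $S=0$. The unique equilibrium is
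\[
dU=\um\ind_{[0,T_*]}\,dt,\qquad \vpU'=\frac{\um}{S}\,(1-\vpU)\,\ind_{[0,T_*]} .
\]
In particular, for $r<1$, nobody vaccinates if and only if $L(S_0,I_0)\le0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:individual}\,a/ and~\eqref{eq:compat}, a policy is an equilibrium if and only if it has the form $dU=\um\ind_{[0,T]}\,dt$ and its own epidemic satisfies
\begin{equation}\label{eq:E}
S>0\ \text{ and }\ q>r\ \text{ on }[0,T);\qquad S(T)=0\ \text{ or }\ q(T)\le r .
\end{equation}
Under a policy of this form nobody vaccinates after $T$. So $q(T)-r$ has the sign of $L(S(T),I(T))$, by Lemma~\ref{lem:risk}\,b/.

Suppose that~\eqref{eq:E} holds. Then $S>0$ and $L>0$ on $[0,T)$ by Lemma~\ref{lem:risk}\,a/, while $S=0$ or $L\le0$ at time $T$. This says that $T=T_*$.

Conversely, let $T=T_*$. The second half of~\eqref{eq:E} holds by the definition of $T_*$. If $T>0$, then $L\ge0$ at time $T$ by continuity, so $q(T)\ge r$. As $q$ is strictly decreasing, the first half holds too.
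\end{proof}

\begin{theorem}[Case $\um=\infty$, $\dis\ge0$]\label{thm:unlimited}
There is a unique equilibrium. It is $U=0$ if $r\ge1$, or if $r<1$ and the unvaccinated epidemic never has $I\ge I^*$. Otherwise let $\tau_*$ be the first time at which that epidemic has $I\ge I^*$, and let $(s_1,i_1)$ be its state at that time. The equilibrium is
\begin{equation}\label{eq:pulse}
dU=(s_1-s)\,\delta_{\tau_*},\qquad d\vpU=(1-s/s_1)\,\delta_{\tau_*},
\end{equation}
where:
\begin{enumerate}[a/]
\item $s=s_1$ if $Q(s_1,i_1)\le r$ (nobody vaccinates);
\item $s=0$ if $Q(0,i_1)\ge r$ (every susceptible individual vaccinates);
\item otherwise $s$ is the unique root of $Q(s,i_1)=r$ in $(0,s_1)$.
\end{enumerate}
For $\dis=0$ and $r<1$ this reads $dU=\alpha\,\delta_0$, $d\vpU=(\alpha/S_0)\,\delta_0$, with
\begin{equation}\label{eq:alpha}
\alpha=\min\bigl\{S_0,\ \max\{0,\,L(S_0,I_0)/r\}\bigr\}.
\end{equation}
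\end{theorem}

\begin{proof}
By Lemma~\ref{lem:individual}\,b/, an equilibrium can vaccinate only at its own time $\tau$. Until then its epidemic is the unvaccinated one, so $\tau=\tau_*$. Conversely, every policy that does not vaccinate before $\tau_*$ has $\tau=\tau_*$. This settles the case where the level $I^*$ is never reached ($\tau_*=\infty$).

In the other case the only candidates are the policies~\eqref{eq:pulse} with $s\in[0,s_1]$, and for them $q(\tau_*)=Q(s,i_1)$. By Lemma~\ref{lem:individual}\,b/ again, such a policy is an equilibrium if and only if
\[
Q(s,i_1)>r\ \Longrightarrow\ s=0\qquad\text{and}\qquad Q(s,i_1)<r\ \Longrightarrow\ s=s_1 .
\]
By Lemma~\ref{lem:risk}\,b/ and c/, $Q(s,i_1)-r$ has the sign of a continuous, strictly increasing function of $s$. So exactly one $s$ satisfies both implications, namely the one in the statement. When $\dis=0$ we have $\tau_*=0$ and this function is $L(s,I_0)=L(S_0,I_0)-r(S_0-s)$, which gives~\eqref{eq:alpha}.
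\end{proof}

\section{The three regions in the discounted case}\label{app:regions}

It remains to express Theorem~\ref{thm:unlimited} in terms of the initial point. Let $\dis>0$ and $H(S,I)=I+S-\rho\ln S$. By Lemma~\ref{lem:risk}\,c/ there is at most one $S^*$ such that $(S^*,I^*)\in\Omega$ and $Q(S^*,I^*)=r$. Define
\begin{align*}
\Omega_i&=\{(S,I)\in\Omega:\ I\ge I^*,\ Q(S,I)>r\},\\
\Omega_d&=\{(S,I)\in\Omega:\ I<I^*,\ S>S^*,\ H(S,I)>H(S^*,I^*)\},
\end{align*}
with $\Omega_d=\emptyset$ if $S^*$ does not exist, and let $\Omega_n=\Omega\setminus(\Omega_i\cup\Omega_d)$.

\begin{cor}\label{cor:regions}
Let $\dis>0$, $\um=\infty$ and $r<1$. In the unique equilibrium:
\begin{enumerate}[a/]
\item if $(S_0,I_0)\in\Omega_n$, nobody vaccinates;
\item if $(S_0,I_0)\in\Omega_i$, vaccination takes place at time $0$ and lowers $S$ until $Q=r$ or $S=0$;
\item if $(S_0,I_0)\in\Omega_d$, vaccination takes place when $I$ first reaches $I^*$ and lowers $S$ to $S^*$.
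\end{enumerate}
If $S^*$ does not exist, then $\Omega_i=\{(S,I)\in\Omega: Q(S,I)>r\}$.
\end{cor}

\begin{proof}
For $I_0\ge I^*$, items a/ and b/ are Theorem~\ref{thm:unlimited} with $\tau_*=0$. Let $I_0<I^*$.

An unvaccinated epidemic started at $(s,I^*)$ with $s\le\rho$ has $I<I^*$ at all positive times. Then $g(0)>0$ by~\eqref{eq:gprime}, that is, $Q(s,I^*)<r$. Hence $S^*>\rho$ when it exists, and case b/ of Theorem~\ref{thm:unlimited} does not occur. Unvaccinated trajectories stay in $\Omega$. By Theorem~\ref{thm:unlimited} and Lemma~\ref{lem:risk}\,c/, vaccination therefore occurs if and only if $S^*$ exists and the unvaccinated trajectory first meets the line $I=I^*$ at some $s_1>S^*$; it then lowers $S$ to $S^*$.

This condition is equivalent to $(S_0,I_0)\in\Omega_d$. Indeed, $H$ is constant along unvaccinated trajectories, and strictly increasing in $S$ for $S\ge\rho$. If the condition holds, then $S_0>s_1>S^*$ and $H(S_0,I_0)=H(s_1,I^*)>H(S^*,I^*)$. Conversely, a trajectory starting in $\Omega_d$ leaves the quadrant $\{S>S^*,\,I<I^*\}$ in finite time, because $I'\ge\beta(S^*-\rho)I$ there. It cannot leave through $\{S=S^*,\,I\le I^*\}$, where $H\le H(S^*,I^*)$.

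Finally, if $Q(S_0,I_0)>r$, the policy $U=0$ has $g(0)<0$ and is not an equilibrium. So $(S_0,I_0)\notin\Omega_n$, which proves the last assertion.
\end{proof}

\begin{remark}
Theorem~\ref{thm:limited}, formula~\eqref{eq:alpha} and Corollary~\ref{cor:regions} give Theorems~3, 4 and~5 of \citet{LT}. Strategies are taken absolutely continuous rather than differentiable, because the optimal one can have a corner. Three formulas printed in the arXiv version are also adjusted.
\begin{enumerate}[a/]
\item The value printed for $\alpha^*$ in Theorem~4 is negative. The equation in its proof gives $L(S_0,I_0)/r$, as in~\eqref{eq:alpha}.
\item The definition of $\Omega_d$ omits the condition $S>S^*$. It is needed to exclude points with very small $S$, from which $I$ never reaches $I^*$.
\item The mass of the delayed strategy in Theorem~5 is printed as $s_1/S^*-1$. Relation~\eqref{eq:compat}, which the other cases of that theorem obey, gives $1-S^*/s_1$.
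\end{enumerate}
\end{remark}

\begin{thebibliography}{99}

\bibitem[Almeida et~al.(2026)]{almeida}
Almeida L, Ducasse R, Paparelli E (2026) Optimizing vaccine allocation in an age-structured SIR model. arXiv:2605.18256

\bibitem[Bauch and Earn(2004)]{bauch}
Bauch CT, Earn DJD (2004) Vaccination and the theory of games. Proc Natl Acad Sci USA 101:13391--13394

\bibitem[Doncel et~al.(2022)]{doncel}
Doncel J, Gast N, Gaujal B (2022) A mean field game analysis of SIR dynamics with vaccination. Probab Eng Inf Sci 36:482--499

\bibitem[Fine and Clarkson(1986)]{fine}
Fine PEM, Clarkson JA (1986) Individual versus public priorities in the determination of optimal vaccination policies. Am J Epidemiol 124:1012--1020

\bibitem[Francis(2004)]{francis}
Francis PJ (2004) Optimal tax/subsidy combinations for the flu season. J Econ Dyn Control 28:2037--2054

\bibitem[Kermack and McKendrick(1927)]{KM}
Kermack WO, McKendrick AG (1927) A contribution to the mathematical theory of epidemics. Proc R Soc Lond A 115:700--721

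\bibitem[Laguzet and Turinici(2015a)]{LT}
Laguzet L, Turinici G (2015a) Individual vaccination as Nash equilibrium in an SIR model with application to the 2009--2010 influenza A (H1N1) epidemic in France. Bull Math Biol 77:1955--1984. arXiv:2410.03567

\bibitem[Laguzet and Turinici(2015b)]{LTglobal}
Laguzet L, Turinici G (2015b) Global optimal vaccination in the SIR model: properties of the value function and application to cost-effectiveness analysis. Math Biosci 263:180--197

\bibitem[Laguzet et~al.(2015)]{LTY}
Laguzet L, Turinici G, Yahiaoui G (2015) Equilibrium in an individual-societal SIR vaccination model in presence of discounting and finite vaccination capacity. HAL preprint hal-01222450

\bibitem[Leahy(1993)]{leahy}
Leahy JV (1993) Investment in competitive equilibrium: the optimality of myopic behavior. Q J Econ 108:1105--1133

\bibitem[Liu and Dayanikli(2026)]{liu}
Liu H, Dayanikli G (2026) Modeling epidemic spread with strategic vaccination and socialization: a mean field game analysis. arXiv:2604.22946

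\bibitem[Sellke(1983)]{sellke}
Sellke T (1983) On the asymptotic distribution of the size of a stochastic epidemic. J Appl Probab 20:390--394

\end{thebibliography}

\end{document}
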